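# Unconditional Quantile Partial Effects without Rank Invariance: Minimax Rates for Smooth Monotone Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the unconditional quantile partial effect can be estimated in a nonseparable model with unobserved heterogeneity of any dimension. No model is imposed on conditional quantiles. Instead, each individual's response to an exogenous covariate is smooth, with slope bounded away from zero, and the conditional density of the outcome is bounded. When the conditional density of the covariate is known and regular, the minimax rate is $n^{-s/(2s+1)}$ for responses with $s+1$ derivatives and $\sqrt{\log n/n}$ for analytic responses. For increasing linear responses to one covariate, whose known density has finite location and scale information, the rate is given by a truncated logarithmic integral of that density. It is parametric if and only if Krein's condition holds. Under an entropy condition, the first two rates are attained without knowing the covariate density. This covers arbitrary mixtures of smooth linear quantile regression models with bounded covariates and slopes bounded away from zero, for which the rate is exactly $\sqrt{\log n/n}$.

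## 1. Introduction

The unconditional quantile partial effect (UQPE) of Firpo, Fortin and Lemieux (2009) measures how a quantile of an outcome moves when a covariate is raised slightly for everyone. It equals an average derivative divided by the density of the outcome at a point. Regressions of the recentered influence function (RIF) estimate this density from the outcomes alone, and so inherit a nonparametric rate.

Alejo, Galvao, Martinez-Iriarte and Montes-Rojas (2025) obtain the UQPE from a linear conditional quantile regression. They average the slopes of the quantile lines at the points where these cross the unconditional quantile, and they identify linearity as the price of their method. Kato and Sasaki (2026) show that, in the same model, the rate can be improved from $(nh)^{-1/2}$ to $n^{-1/2}$.

Read structurally, that model makes two demands. Individual responses must have a known form, and they must never cross, which is rank invariance. The second demand is fragile: omitting an independent covariate, or adding independent noise to the outcome, generally makes conditional quantiles nonlinear. It is therefore natural to ask how much precision survives without these demands.

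This paper shows that nearly all of it can survive. What matters is that individual response curves are smooth and cross the unconditional quantile with a nonzero slope. Throughout, the covariate of interest is exogenous given controls, individual slopes are bounded away from zero, and the conditional density of the outcome is bounded. We call the conditional density of that covariate the *design*, and we require it to have finite Fisher information.

First, let the design be known and satisfy a mild shift condition. For analytic responses, the minimax rate is $\sqrt{\log n/n}$ (Theorem 1). The responses need not belong to a known family, heterogeneity and controls may have any dimension, and the conditional density of the outcome need not be continuous. For responses with $s+1$ derivatives, the rate is $n^{-s/(2s+1)}$. Imposing rank invariance improves neither rate.

Second, consider the random coefficient model $Y=A+BX_1$ with $B\ge b>0$. For every known design $w$ with finite location and scale information, the minimax rate is $\sqrt{\Lambda_n/n}$ (Theorem 2), where

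$$
\Lambda_n=1+\int_{\mathbb R}\frac{\min\{\log n,\ \log^+(1/w(x))\}}{1+x^2}\,dx. \tag{1}
$$

Thus root-$n$ estimation is possible exactly when $w$ satisfies Krein's condition from prediction theory.

Third, the rates of Theorem 1 are attained without knowing the design when the conditional distribution is a mixture over a class of finite entropy integral (Theorem 3). This covers arbitrary mixtures of smooth linear quantile models with any fixed number of bounded covariates. There the minimax rate is $\sqrt{\log n/n}$, whether or not the design is known (Corollary 2). Allowing the paper's linear model to be mixed therefore costs a factor $\sqrt{\log n}$, and this cost is unavoidable.

**Related Literature.** The closest work is Alejo et al. (2025) and Kato and Sasaki (2026). The sufficient conditions given by the latter also involve a covariate with a smooth density and a slope bounded away from zero. Sasaki, Ura and Zhang (2022) allow many controls at the rate $(nh)^{-1/2}$. Hoderlein and Mammen (2007) interpret quantile derivatives without rank invariance.

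Root-$n$ convolution estimators of densities appear in Frees (1994), Escanciano and Jacho-Chávez (2012), and Schick and Wefelmeyer (2013), who require a nonvanishing regression slope. In regression, these estimators recombine covariates with recovered errors. Here the unobservables cannot be recovered. Work on random coefficients has mainly concerned their distribution, for which rates are slow; see Beran and Hall (1992), Holzmann and Meister (2020), Gaillac and Gautier (2022), and Escanciano (2023).

Several tools are borrowed. The rate $\sqrt{\log n/n}$ is classical for analytic *densities* (Golubev and Levit, 1996), although our densities are not analytic. We use flat-top kernels (Politis and Romano, 1999) and a multilevel sum in the spirit of Giles (2008). Theorem 2 draws on Krein (1945) and Carleson (1960). Theorem 3 uses minimax linear estimation, as in Donoho (1994), Armstrong and Kolesár (2018), and Hirshberg and Wager (2021).

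Section 2 sets out the model, Section 3 the estimators, and Section 4 their properties. Section 5 concludes. Proofs are in Appendix A.

## 2. Quantile Partial Effects

### 2.1 UQPE and individual responses

Let $Y=r(X_1,X_2,U)$, where $X_1$ is scalar, $X=(X_1,X_2)$, and $U$ is independent of $X_1$ given $X_2$. We observe $n$ independent copies of $(Y,X)$. Fix $\tau\in(0,1)$, and put $q=Q_Y[\tau]$ and $Y_\delta=r(X_1+\delta,X_2,U)$. The UQPE is

$$
\theta=\lim_{\delta\to0}\frac{Q_{Y_\delta}[\tau]-Q_Y[\tau]}{\delta}.
$$

Let $\mathcal I$ be an open interval, possibly $\mathbb R$, that contains $X_1$ almost surely. Derivatives of $r$ are taken in $x_1$. The constants $M,c_0,b,L,I,v_0$ below are positive.

**Assumption 1.** (i) $Y$ has a conditional density $f(y|x)\le M$. (ii) $f_Y(q)\ge c_0$.

**Assumption 2** (of order $s\in\{1,2,\dots,\infty\}$). For every $(x_2,u)$, the response $r(\cdot,x_2,u)$ is $C^{s+1}$ on $\mathcal I$, with

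$$
|r'|\ge b,\qquad |r^{(k)}|\le k!\,L^{k-1}|r'|\quad\text{for all integers }2\le k\le s+1 .
$$

The sign of the slope may differ across individuals. The case $s=\infty$ is the analytic case. It includes all linear responses with absolute slope at least $b$. By Cauchy's estimates, it also includes, for some $L$, any family with $|r'|\ge b$ that is uniformly bounded and analytic on a complex neighborhood of the closure of a bounded $\mathcal I$.

**Assumption 3.** (i) Given $X_2=x_2$, the covariate $X_1$ has a density $w(\cdot|x_2)$ that is absolutely continuous on $\mathbb R$. Its score $S=\partial_1w/w$ satisfies $E[S(X)^2]\le I$.

(ii) For some measurable $\alpha(x)\in[0,1]$, let $\sigma=1$ with probability $\alpha(X)$ and $\sigma=-1$ otherwise, independently of $U$ given $X$. For $0\le v\le v_0$, the law of $(X_1+\sigma v,X_2)$ has a density $\rho_v$ with respect to the law of $X$, and $E[(\rho_v(X)-1)^2]\le Iv^2$.

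Part (ii) lets the shift point inward near the ends of the support. Explicitly,

$$
\rho_v(x)=\frac{(\alpha w)(x_1-v|x_2)+((1-\alpha)w)(x_1+v|x_2)}{w(x_1|x_2)} .
$$

**Example 1.** Every unimodal density with finite Fisher information satisfies Assumption 3. Let $x_0$ be a mode, and take $v_0$ such that $w\ge w(x_0)/2$ within $2v_0$ of $x_0$. Let $\alpha=\cos^2\vartheta$, where $\vartheta$ rises linearly from $0$ at $x_0-v_0$ to $\pi/2$ at $x_0+v_0$ and is constant elsewhere. Then $\rho_v\le4$, so

$$
\|(\rho_v-1)\sqrt w\|_2\le3\|\sqrt{\rho_vw}-\sqrt w\|_2\le3v\big(\|(\sqrt{\alpha w})'\|_2+\|(\sqrt{(1-\alpha)w})'\|_2\big).
$$

The same argument applies when $X_1$ is a function of $X_2$ plus an independent error with such a density.

Define $N(y)=E[S(X)1\{Y\le y\}]$. Part (b) of the next lemma is the formula of Firpo et al. (2009), written in the score form of Stoker (1986).

**Lemma 1.** *Let Assumptions 1(i), 2 and 3(i) hold.*

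*(a) $N$ and a version of $f_Y$ are Lipschitz, and $f_Y'$ is integrable, with bounds that depend only on $(M,b,L,I)$.*

*(b) If $f_Y(q)>0$, then $\theta=N(q)/f_Y(q)$.*

We always use this version of $f_Y$.

### 2.2 Description of the procedure

The numerator $N(q)$ is a mean, so the difficulty lies in $f_Y(q)$. Put $Y^v=r(X_1+\sigma v,X_2,U)$. This outcome is not observed, but exogeneity gives

$$
E[\phi(Y)\{1-\rho_v(X)\}]=E[\phi(Y)]-E[\phi(Y^v)] \tag{2}
$$

for bounded $\phi$. The procedure rests on three observations.

1. The bias of a kernel density estimator is a sum of terms $E[\phi(Y)]$ in which $\phi$ oscillates rapidly.
2. Let $v$ be random with a smooth density. Each individual's outcome then sweeps smoothly through the oscillations of $\phi$, so $E[\phi(Y^v)]$ is negligible, whatever the heterogeneity.
3. By (2), each bias term is thus nearly equal to the effect of a small policy shift. This effect can be estimated with the weight $1-\rho_v$, whose variance is only of order $v^2$.

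## 3. Estimator

Let $\hat q$ be the sample $\tau$-quantile of the first $\lfloor n/2\rfloor$ outcomes. Let $\mathbb E_n$ denote the average over the remaining $n_2$ observations. All our estimators have the form

$$
\hat\theta=\frac{\hat N(\hat q)}{\max\{\hat f(\hat q),\,c_0/2\}}, \tag{3}
$$

with $\hat N$ and $\hat f$ computed from the second half of the sample.

### 3.1 Known design

Write $\widetilde K(t)=\int e^{-itz}K(z)dz$. Let $K$ be a kernel such that $\widetilde K$ is smooth, even and nonnegative, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Put $K_h(z)=K(z/h)/h$.

**Algorithm 1.**

1. Set $\ell=\min\{1,v_0,1/(8L)\}$ and $J=\lceil\log_2n\rceil$. If $s<\infty$, set $m=s$ and $h=n^{-1/(2s+1)}$. If $s=\infty$, set $m=\max\{5,\lceil\log n\rceil\}$ and $h=b\ell/(32m)$.
2. Put $h_j=2^{-j}h$, $\ell_j=2^{-3j/4}\ell$ and $D_j=K_{h_j}-K_{h_{j-1}}$.
3. Let $k_m$ be the Beta$(m+1,m+1)$ density. Compute $R_j(x)=\int_0^1\rho_{\ell_ju}(x)k_m(u)du$ and
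$$
g(z,x)=K_h(z)+\sum_{j=1}^JD_j(z)\{1-R_j(x)\}.
$$
4. Use $\hat f(y)=\mathbb E_n[g(Y_i-y,X_i)]$ and $\hat N(y)=\mathbb E_n[S(X_i)1\{Y_i\le y\}]$ in (3).

No conditional quantile or response function is estimated.

### 3.2 Unknown design

Suppose instead that $f(\cdot|\cdot)$ belongs to a known class $\mathcal F$, and write $F(y|x)$ for its distribution function. Fix $y$, and let $\lambda_f(x)$ denote either $f(y|x)$ or $-\partial_1F(y|x)$. Choose one function $g_i$ for each observation in the second half so as to minimize, within $1/n$,

$$
\mathcal Q(g)=\sup_{f\in\mathcal F}\left\{\Big(\mathbb E_n\Big[\int g_i(z)f(z|X_i)dz-\lambda_f(X_i)\Big]\Big)^2+\frac1{n_2}\mathbb E_n\int g_i(z)^2f(z|X_i)dz\right\}. \tag{4}
$$

This is a convex problem. Define $\hat f(y)$ or $\hat N(y)$, respectively, as $\mathbb E_n[g_i(Y_i)]$. For measurability, take the first admissible choice in an enumeration of step functions with rational values and rational or infinite breakpoints.

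## 4. Asymptotic Theory

For a class of models $\mathcal P$, the minimax risk is

$$
\mathcal R_n(\mathcal P)=\inf_{\check\theta}\sup_{\mathcal P}\{E(\check\theta-\theta)^2\}^{1/2}.
$$

Lower bounds are stated for large $n$, for $M\ge1$, and for $c_0$ small enough given $\tau$, $b$ and the design. The last two conditions ensure that the class contains the models used in the proofs.

### 4.1 Smooth and analytic responses

Put $\epsilon_{n,s}=n^{-s/(2s+1)}$ for finite $s$, and $\epsilon_{n,\infty}=\sqrt{\log n/n}$.

**Theorem 1.** *Fix a covariate distribution satisfying Assumption 3. Let $\mathcal P_s$ contain all models with this covariate distribution that satisfy Assumption 1 and Assumption 2 of order $s$.*

*(a) Algorithm 1 satisfies $\sup_{\mathcal P_s}E(\hat\theta-\theta)^2\le C\epsilon_{n,s}^2$, where $C$ depends only on $K$, $s$ and the constants in the assumptions.*

*(b) $\mathcal R_n(\mathcal P_s)\ge c\,\epsilon_{n,s}$ for some $c>0$. This remains true if $U$ is required to be scalar and $r$ to be strictly increasing in $U$.*

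In the analytic case the bias is negligible, so inference requires no undersmoothing.

**Corollary 1.** *Fix a model in $\mathcal P_\infty$ with $\theta\ne0$. Suppose that $E|\rho_v(X)-1|^3\le Cv^3$ for $v\le v_0$. Suppose also that, for some $d_0>0$, $f(y|x)\ge d_0$ whenever $|y-q|\le d_0$ and $x$ lies in a set $\mathcal A$ of positive probability. Then*

$$
\frac{\hat\theta-\theta}{\widehat{\mathrm{se}}}\xrightarrow{d}N(0,1),\qquad
\widehat{\mathrm{se}}=\frac{|\hat\theta|}{\hat f(\hat q)}\left(\frac{\mathbb E_n[g(Y_i-\hat q,X_i)^2]}{n_2}\right)^{1/2},
$$

*and $\widehat{\mathrm{se}}$ has exact order $\sqrt{\log n/n}$ in probability.*

**Remark 1.** Assumption 2 is used only to estimate $f_Y$. For part (a), it may be imposed on another exogenous covariate that satisfies Assumption 3, keeping Assumption 3(i) for $X_1$. The effect of $X_1$ may then be zero.

**Remark 2.** Some restriction on small slopes is necessary. Suppose that half of the population does not respond at all. A bounded bump of vanishing width in their outcome density can change $f_Y(q)$ by a fixed amount while leaving $q$ and $N(q)$ unchanged. No estimator is then uniformly consistent.

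### 4.2 Linear responses

Now let there be one covariate, with known density $w$. Let $\mathcal P_{\rm lin}$ contain all models

$$
Y=A+BX_1,\qquad (A,B)\perp X_1,\qquad B\ge b,
$$

that satisfy Assumption 1.

**Theorem 2.** *Let $w$ be absolutely continuous, with $\int(1+x^2)\,w'(x)^2/w(x)\,dx<\infty$.*

*(a) With $\Lambda_n$ as in (1),*
$$
\mathcal R_n(\mathcal P_{\rm lin})\asymp\sqrt{\Lambda_n/n}.
$$
*In particular, the rate is $n^{-1/2}$ if and only if*
$$
\int_{\mathbb R}\frac{\log w(x)}{1+x^2}\,dx>-\infty. \tag{5}
$$

*(b) If $w$ has bounded support, the rate is $\sqrt{\log n/n}$, even under the restriction $b\le B\le10b$.*

Evaluating (1) gives the following rates, for designs that satisfy the information condition.

| Design | Minimax rate |
|---|---|
| Bounded support, or support on a half-line | $n^{-1/2}(\log n)^{1/2}$ |
| Normal | $n^{-1/2}(\log n)^{1/4}$ |
| Laplace or logistic | $n^{-1/2}(\log\log n)^{1/2}$ |
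| Student | $n^{-1/2}$ |

**Example 2.** For a standard Cauchy design, the construction in the proof, with no regularization, reduces to

$$
\hat f(y)=\mathbb E_n\left[\frac{b}{\pi\{b^2+(Y_i-bX_{1i}-y)^2\}}\right].
$$

This estimator is bounded and exactly unbiased throughout $\mathcal P_{\rm lin}$. Indeed, if $X_1^*$ is an independent copy of $X_1$, then $A+(B-b)X_1+bX_1^*$ has the law of $Y$.

**Example 3.** The gain cannot be obtained from the outcomes alone. Take a standard Laplace design and $B=b$, so that $f_A=f_Y-b^2f_Y''$. Start from normal $A$ and add $ch^2\psi((y-q)/h)$ to $f_Y$. Here $\psi$ is smooth and compactly supported, has zero integral on each half-line, and has $\psi(0)=1$. For small $c$, the new $f_A$ is a bounded density, and the $\chi^2$ distance between the two laws of $Y$ is $O(h^5)$. Taking $h\asymp n^{-1/5}$ shows that no estimator of $f_Y(q)$ based on outcomes alone, such as the RIF denominator, beats $n^{-2/5}$ over $\mathcal P_{\rm lin}$.

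### 4.3 Unknown design

Let $\mathcal X=\mathcal I\times\mathcal X_2$ contain $X$ almost surely. Define

$$
\|f\|_*=\sup_{y\in\mathbb R,\,x\in\mathcal X}\{|f(y|x)|+|F(y|x)|+|\partial_1F(y|x)|\}.
$$

**Assumption 4.** Every $f\in\mathcal F$ is generated by a model satisfying Assumption 1(i) and Assumption 2 of order $s$. Every $f\in\mathcal F$ is also a mixture of members of a class $\mathcal F_0$, with mixing weights that do not depend on $x$. Members of $\mathcal F_0$ are continuous in $y$ and have $F$ differentiable in $x_1$. The class $\mathcal F_0$ is bounded in $\|\cdot\|_*$, and its covering numbers satisfy

$$
\int_0^1\sqrt{\log\mathcal N(\epsilon,\mathcal F_0,\|\cdot\|_*)}\,d\epsilon<\infty .
$$

**Theorem 3.** *Under Assumption 4, the estimator of Section 3.2 satisfies $E(\hat\theta-\theta)^2\le C\epsilon_{n,s}^2$. The bound is uniform over all $f\in\mathcal F$ and all covariate distributions for which Assumptions 1 and 3 hold with fixed constants.*

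**Example 4** (mixtures of linear quantile regressions). Let $\mathcal X\subset\mathbb R^d$ be bounded, and let $\mathbf p(x)$ be a vector of monomials that includes $1$ and $x_1$. Let $\xi$ have density $p_A(e)=(2/\pi)(1+e^2)^{-2}$. Let $\Gamma$ contain the $C^2$ coefficient curves $\gamma$ on $\mathbb R$ such that:

- $\gamma(0)$, $\dot\gamma$, $\ddot\gamma$ and all coordinates of $\gamma$ other than the intercept are bounded by $C_1$;
- $\mathbf p(x)'\dot\gamma(e)\ge1/C_1$ and $|\partial_1\mathbf p(x)'\gamma(e)|\ge b$ for all $x\in\mathcal X$ and $e\in\mathbb R$.

Consider $Y=\mathbf p(X)'\gamma(\xi)$, where $X$, $\xi$ and $\gamma$ are independent and $\gamma$ has an arbitrary distribution on $\Gamma$. If $\gamma$ is constant, this is a linear quantile regression with $\beta(\eta)=\gamma(Q_\xi[\eta])$. Otherwise responses may cross, and conditional quantiles are generally nonlinear. Let $\mathcal P_{\rm mix}$ denote the models of this form with $f_Y(q)\ge c_0$.

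**Corollary 2.** *For every covariate distribution on $\mathcal X$ satisfying Assumption 3, the estimator of Section 3.2 has risk $O(\sqrt{\log n/n})$ over $\mathcal P_{\rm mix}$. If $C_1$ is large enough, no estimator has a faster rate, even if it knows the covariate distribution.*

## 5. Conclusion

When individual slopes are bounded away from zero and the design is regular, the smoothness of individual responses governs how well the UQPE can be estimated. Analytic responses give a rate within $\sqrt{\log n}$ of the parametric one, without rank invariance. For increasing linear responses, the remaining loss is measured exactly by a logarithmic integral of the design.

The results concern rates at a fixed quantile. We have not optimized constants or studied finite samples. Algorithm 1 uses the bounds $b$ and $L$, and adapting to them remains open. So does the minimax rate when the design is unknown and Assumption 4 fails.

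## Appendix A

The constants $c,C>0$ may change between occurrences but do not depend on $n$.

The lower bounds use Le Cam's two-point method (Tsybakov, 2009, Theorem 2.2). Suppose the squared Hellinger or $\chi^2$ distance between the one-observation laws of two models is at most a small absolute constant times $1/n$. Then any class containing both has $\mathcal R_n\ge c|\theta_1-\theta_0|$.

### A.1 Proof of Lemma 1

Let $\phi\in C_c^1(\mathbb R)$. As a function of $x_1\in\mathcal I$, the ratio $\phi(r)/r'$ is bounded. So is its derivative, $\phi'(r)-\phi(r)r''/(r')^2$. The density $w$ vanishes at the ends of $\mathcal I$. Integrating by parts given $(X_2,U)$ yields

$$
|E\phi'(Y)|\le b^{-1}E[|\phi(Y)|(2L+|S|)]\le b^{-1}(2L+\sqrt I)\min\{M\|\phi\|_1,\|\phi\|_\infty\}.
$$

Hence the distributional derivative of $f_Y$ is a bounded, integrable function. Also $|N(y)-N(y')|\le M\sqrt I|y-y'|$. This proves (a).

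Since $E|S|<\infty$, we have $w(x_1-\delta|x_2)=w-\delta\,\partial_1w+o(\delta)$ in $L^1(dx_1\,dP_{X_2})$. Therefore $F_{Y_\delta}(y)=F_Y(y)-\delta N(y)+o(\delta)$, uniformly in $y$. For each fixed $t$,

$$
F_{Y_\delta}(q+t\delta)=\tau+\delta\{tf_Y(q)-N(q)\}+o(\delta).
$$

Taking $t$ on either side of $N(q)/f_Y(q)$ proves (b). ∎

### A.2 Auxiliary lemmas

**Lemma 2.** *Let Assumptions 1, 2 and 3(i) hold. If $\hat f(y)$ and $\hat N(y)$ have mean squared errors at most $\epsilon^2$ for every $y$, then (3) satisfies $E(\hat\theta-\theta)^2\le C(\epsilon^2+1/n)$.*

*Proof.* Put $\hat f_+=\max\{\hat f(\hat q),c_0/2\}$. Then

$$
\hat\theta-\theta=\frac{\hat N(\hat q)-N(q)-\theta\{\hat f_+-f_Y(q)\}}{\hat f_+}. \tag{A.1}
$$

Here $|\theta|\le\sqrt I/c_0$ and $|\hat f_+-f_Y(q)|\le|\hat f(\hat q)-f_Y(q)|$.

By Lemma 1, $f_Y\ge c_0/2$ on a fixed neighborhood of $q$. Hoeffding's inequality gives $P(|\hat q-q|>t)\le2e^{-cnt^2}$ for small $t$, so $E\min\{1,|\hat q-q|^2\}\le C/n$. The functions $N$ and $f_Y$ are bounded and Lipschitz, and $\hat q$ is independent of the second half of the sample. The claim follows. ∎

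**Lemma 3.** *Let Assumption 2 hold with $s=\infty$. Let $\varrho(u)=r(x_1+\sigma vu,x_2,u_0)$ for $u\in[0,1]$, where $0<v\le1/(8L)$ and the segment lies in $\mathcal I$. Then, for $t\ne0$,*

$$
\left|\int_0^1e^{it\varrho(u)}k_m(u)du\right|\le\sqrt2\,(2m+1)\left(\frac{16m}{e|t|bv}\right)^m .
$$

*Proof.* By Assumption 2, the Taylor series of $\varrho$ at zero converges for $|z|<8$ and represents $\varrho$ on $[0,1]$. For $|z|\le1$,

$$
|\varrho'(z)/\varrho'(0)-1|\le\sum_{k\ge2}k\,8^{1-k}<1/2 .
$$

Taking conjugates if necessary, assume $t\varrho'(0)>0$. Integrating vertically from the real axis gives $\operatorname{Im}(t\varrho(z))\ge\lambda\operatorname{Im}z$ in the upper half of the unit disc, where $\lambda=|t|bv/2$.

Now $k_m(z)=c_m\{z(1-z)\}^m$, with $c_m\le(2m+1)4^m$. Move the integral to the path $z=u+iy$, $y=u(1-u)$, which lies in the unit disc. On this path $|z(1-z)|\le2y$ and $|dz|\le\sqrt2\,du$. Finally, $\sup_{y\ge0}(2y)^me^{-\lambda y}=(2m/(e\lambda))^m$. ∎

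**Lemma 4.** *Let Assumptions 1(i), 2 and 3 hold, and let $g$ be as in Algorithm 1.*

*(a) $E\|g(\cdot,X)\|_2^2\le C/h$ and $E\|g(\cdot,X)\|_1^2\le C$.*

*(b) Uniformly in $y$, the bias $|E\,g(Y-y,X)-f_Y(y)|$ is at most $Ch^s$ if $s<\infty$, and at most $C(\log n)^2/n$ if $s=\infty$.*

*Proof.* Write $D_j(z)=h_j^{-1}D(z/h_j)$, where $D=K-K_2$. Assumption 3(ii) gives $\{E(1-R_j)^2\}^{1/2}\le\sqrt I\,\ell_j$. Part (a) follows from Minkowski's inequality, because $\sum_j\ell_jh_j^{-1/2}\le Ch^{-1/2}$ and $\sum_j\ell_j\le C$.

For (b), identity (2) gives

$$
E\,g(Y-y,X)=E\,K_{h_J}(Y-y)-\sum_{j=1}^J\mathcal B_j,\qquad \mathcal B_j=E\int_0^1D_j(Y^{\ell_ju}-y)k_m(u)du .
$$

By Lemma 1, the first term is within $Ch_J\le Ch/n$ of $f_Y(y)$. By Assumption 3(ii), the segment from $X_1$ to $X_1+\sigma v_0$ lies in $\mathcal I$ almost surely.

Let $s=\infty$. The transform $\widetilde D_j$ vanishes for $|t|<2^{j-1}/h$, and $\|\widetilde D_j\|_1\le C2^j/h$. On its support, $|t|b\ell_j\ge16m2^{j/4}$. Fourier inversion and Lemma 3, applied given $(X,U,\sigma)$, yield

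$$
|\mathcal B_j|\le C\,2^jh^{-1}m\,e^{-m}2^{-jm/4}.
$$

Since $m\ge5$, the sum over $j$ is at most $Cm^2e^{-m}\le C(\log n)^2/n$.

Let $s<\infty$. Since $\widetilde D$ vanishes near zero, $D=\Psi^{(s)}$ for a Schwartz function $\Psi$. Put $\varrho(u)=Y^{\ell_ju}$ and $\mathsf Tk=(k/\varrho')'$. The density $k_s$ vanishes to order $s$ at both endpoints, so $s$ integrations by parts give

$$
\int_0^1D_j(\varrho-y)k_s\,du=(-1)^sh_j^{s-1}\int_0^1\Psi\Big(\frac{\varrho-y}{h_j}\Big)\mathsf T^sk_s\,du .
$$

By induction, $\mathsf T^sk_s$ is $(\varrho')^{-s}$ times a polynomial in the derivatives of $k_s$ and the ratios $\varrho^{(k)}/\varrho'$, $k\le s+1$. Hence $|\mathsf T^sk_s|\le C\ell_j^{-s}$.

Each $Y^v$ has density $E[f(\cdot|X)\rho_v(X)]\le M$. Taking expectations gives $|\mathcal B_j|\le C(h_j/\ell_j)^s\le Ch^s2^{-js/4}$, which is summable in $j$. ∎

### A.3 Proof of Theorem 1

(a) By Assumption 1(i) and Lemma 4, $\operatorname{Var}\hat f(y)\le C/(nh)$. Adding the squared bias gives $C\epsilon_{n,s}^2$. The estimator $\hat N(y)$ is unbiased, with variance at most $I/n_2$. Apply Lemma 2.

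(b) Let model 0 be $Y=2bX_1+U$, with $U$ standard normal and independent of $X$. Its UQPE is $2b$. Let $q$ be its $\tau$-quantile.

Put $\psi(z)=zK(z/2)/K(0)$. This Schwartz function has $\psi(0)=0$ and $\psi'(0)=1$, and its Fourier transform is supported in $[-1,1]$. Hence all its derivatives share one bound. Define

$$
G(y)=y+aT^{-1}\psi(T(y-q)),\qquad a=c_1\sqrt{T/n},
$$

where $c_1$ is small. Take $T=n^{1/(2s+1)}$ if $s<\infty$, and $T=L\log n/(8b)$ if $s=\infty$. Let model 1 be $Y=G(2bX_1+U)$.

For large $n$ we have $1/2\le G'\le3/2$. So model 1 is increasing in $U$, satisfies Assumption 1, and has $r'\ge b$. Moreover,

$$
|r^{(k)}|/r'\le Ca(2bT)^{k-1}.
$$

If $s<\infty$, then $aT^s=c_1$, and Assumption 2 holds for small $c_1$. If $s=\infty$, it holds because $(2bT/L)^{k-1}/k!\le e^{2bT/L}=n^{1/4}$ and $an^{1/4}\to0$.

Quantiles commute with $G$, so $\theta_1=2bG'(q)=2b(1+a)$.

Let $f_0$ be the conditional density in model 0. Transforming both outcomes by $G^{-1}$ shows that the squared Hellinger distance is

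$$
E\int\Big\{\sqrt{f_0(G(y)|X)G'(y)}-\sqrt{f_0(y|X)}\Big\}^2dy .
$$

Since $\sqrt{f_0}$ is bounded and Lipschitz, this is at most $Ca^2\int(\psi^2+\psi'^2)(T(y-q))\,dy\le Cc_1^2/n$. Le Cam's method gives $\mathcal R_n\ge ca$. ∎

### A.4 Proof of Corollary 1

Put $Z_y=g(Y-y,X)$. Minkowski's inequality gives

$$
(E|Z_y|^3)^{1/3}\le Ch^{-2/3}+C\sum_j\ell_jh_j^{-2/3}\le Ch^{-2/3}.
$$

We next bound the variance from below. The Fourier transform of $K(z/(2h))$ is supported in $[-1/h,1/h]$. On that interval $\widetilde K_h=1$ and every $\widetilde D_j=0$. Hence $\int g(z,x)K(z/(2h))dz=K(0)>0$ for every $x$. By Cauchy–Schwarz and the rapid decay of $K$,

$$
K(0)^2\le Ch\int_{|z|\le d_0/2}g(z,x)^2dz+Ch^4\|g(\cdot,x)\|_2^2 .
$$

Integrate over $x\in\mathcal A$ and use Lemma 4(a). This gives $EZ_y^2\asymp1/h$, uniformly for $|y-q|\le d_0/2$. The means $EZ_y$ are bounded.

The Lyapunov ratio is thus $O((nh)^{-1/2})$. The Berry–Esseen theorem, applied given $\hat q$, shows that $\hat f(\hat q)$ is asymptotically normal after centering and scaling. The von Bahr–Esseen inequality gives

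$$
E|\mathbb E_nZ_y^2-EZ_y^2|^{3/2}\le Cn^{-1/2}h^{-2}=o(h^{-3/2}),
$$

so the variance estimator is ratio consistent. In (A.1), the bias, the error in $\hat N$ and the effect of $\hat q-q$ are $O_p(n^{-1/2})=o_p((nh)^{-1/2})$. Slutsky's theorem completes the proof. ∎

### A.5 Proof of Theorem 2: upper bound

The information condition implies that $w$ is bounded and that $\int(1+x^2)\{(\sqrt w)'\}^2<\infty$. Let $p_C$ be the standard Cauchy density, and put $w_n=w+n^{-3}p_C$.

Since $\log w_n$ is integrable against $p_C$, there is an outer function $H$ in the Hardy space of the upper half-plane with $|H|^2=w_n$ on $\mathbb R$. Write

$$
H(x)=(2\pi)^{-1/2}\int_0^\infty a(\omega)e^{i\omega x}d\omega,
$$

and let $H_\Omega$ be the same integral over $\omega\ge\Omega$. Define

$$
\gamma_t(x)=\overline{H_{bt}(x)/H(x)},\qquad g(z,x)=\frac1\pi\operatorname{Re}\int_0^ne^{itz}\gamma_t(x)\,dt .
$$

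Use this $g$ in step 4 of Algorithm 1.

*Bias.* We have $(1-\gamma_t)w_n=H\,\overline{(H-H_{bt})}$. For $\lambda\ge bt$, the functions $e^{i\lambda x}H$ and $H-H_{bt}$ have spectra in $[\lambda,\infty)$ and $[0,bt]$, so they are orthogonal. Thus $\int e^{i\lambda x}(1-\gamma_t)w_n=0$. Apply this with $\lambda=tB$ and use Cauchy–Schwarz:

$$
|E[e^{itY}(1-\gamma_t(X_1))]|\le n^{-3}\int|1-\gamma_t|p_C\le n^{-3/2}\|H-H_{bt}\|_2\le2n^{-3/2}.
$$

By Lemma 1, $f_Y'\in L^2$, so $\int_n^\infty|Ee^{itY}|dt\le Cn^{-1/2}$. Fourier inversion now shows that the bias is $O(n^{-1/2})$.

*Variance.* By Plancherel's theorem,

$$
E\,g(Y-y,X_1)^2\le\frac M\pi\int_0^\infty\|H_{bt}\|_2^2\,dt=\frac M{\pi b}\int_0^\infty\omega|a(\omega)|^2d\omega .
$$

Carleson's (1960) formula for the Dirichlet integral of an outer function, transferred conformally to the half-plane, states that

$$
\int_0^\infty\omega|a(\omega)|^2d\omega=\frac1{4\pi}\iint\frac{\{w_n(x)-w_n(y)\}\{\log w_n(x)-\log w_n(y)\}}{(x-y)^2}\,dx\,dy. \tag{A.2}
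$$

Put $u=\sqrt{w_n}$. Since $(u')^2\le\{(\sqrt w)'\}^2+\{(\sqrt{p_C})'\}^2$, we have $\int(1+x^2)(u')^2\le C$. By symmetry, it suffices to consider $u(x)\ge u(y)$ in (A.2).

Where $u(x)\le2u(y)$, the numerator is at most $6\{u(x)-u(y)\}^2$. By Plancherel's theorem, this region contributes at most $C\|u\|_2\|u'\|_2\le C$.

Where $u(x)>2u(y)$, the numerator is at most $u(x)^2\log(\|w_n\|_\infty/w_n(y))$, and $u(x)^2\le4\{u(x)-u(y)\}^2$. Put $d=(1+|y|)/2$. Split at $|x-y|=d$ and apply Hardy's inequality to the inner part:

$$
\int_{\{u(x)>2u(y)\}}\frac{u(x)^2}{(x-y)^2}\,dx\le\frac2{d^2}+16\int_{|x-y|\le d}u'(x)^2dx\le\frac C{1+y^2}.
$$

The last step uses $1+|x|\ge d$ on the inner interval. Finally,

$$
\log\frac{\|w_n\|_\infty}{w_n}\le C+\log\frac1{p_C}+3\min\{\log n,\log^+(1/w)\}.
$$

Thus (A.2) is at most $C\Lambda_n$, and Lemma 2 gives the upper bound. For bounded support, $\Lambda_n\asymp\log n$, which gives the upper bound in (b). ∎

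### A.6 Proof of Theorem 2: lower bound

The first step approximates the constant function by high frequencies. Fix $\kappa=1/25$.

**Lemma 5.** *Suppose $\Lambda_n\to\infty$. For large $n$, there are $\Omega\asymp\Lambda_n$ and a complex measure $\nu$ on $[\Omega,n^\kappa]$, of total variation at most $n^\kappa$, such that $W(x)=\int e^{-i\omega x}d\nu(\omega)$ satisfies $\|W-1\|_{L^2(w)}\le1/2$. If $w$ has bounded support, $\nu$ can be supported on $[\Omega,2\Omega]$.*

*Proof.* Let $\Omega=c_2\Lambda_n$, with $c_2$ chosen below. Suppose that no such $W$ exists along a subsequence. The candidates form a convex set that is invariant under multiplication by scalars of modulus one. Separating this set from $1$ in $L^2(w)$ gives a function $\mu=\phi w$, with $\|\phi\|_{L^2(w)}=1$, such that

$$
\Big|\int\mu\Big|\ge\frac12,\qquad|\widetilde\mu(\omega)|\le n^{-\kappa}\quad\text{for }\omega\in[\Omega,n^\kappa].
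$$

Put $\eta=n^{-\kappa/2}$ and $\mu_1(x)=\eta^{-1}\int_0^\eta\mu(x-v)dv$. We have $|\widetilde\mu_1(\omega)|\le|\widetilde\mu(\omega)|\min\{1,2/(\eta|\omega|)\}$ and $\|\mu\|_2\le C$. Therefore $\int_\Omega^\infty|\widetilde\mu_1|^2\le C\eta^2$.

Let $G$ be the part of $\mu_1$ with frequencies at most $\Omega$. Then $\|G-\mu_1\|_2\le C\eta$. Since $\sqrt w$ is Hölder of order $1/2$, we have $w(x-v)\le C\{w(x)+\eta\}$ for $0\le v\le\eta$. By Jensen's inequality, $\int|\mu_1|^2/(w+\eta)\le C$, and hence

$$
\int\frac{|G|^2}{w+\eta}\le C. \tag{A.3}
$$

Fix $R$ with $P(|X_1|>R-1)\le1/16$. Cauchy–Schwarz gives $\int_{|x|>R}|\mu_1|\le1/4$, so

$$
\Big|\int_{-R}^RG\Big|\ge\frac14-o(1). \tag{A.4}
$$

The function $e^{-i\Omega z}G(z)$ belongs to the Hardy space of the lower half-plane. Let $z=x-iy$, with $|x|\le R$ and $0<y\le1$. Its Poisson kernel satisfies $cy/(1+t^2)\le P_z(t)\le1/(\pi y)$. Also,

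$$
\log(w+\eta)\le C-\tfrac\kappa2\min\{\log n,\log^+(1/w)\}.
$$

The Poisson inequality for the logarithm of the modulus, Jensen's inequality and (A.3) give

$$
\log|G(z)|^2\le2\Omega y+\log\int\frac{|G|^2}{w+\eta}P_z+\int\log(w+\eta)P_z\le2\Omega y+\log\frac Cy-c_3y\Lambda_n,
$$

where $c_3>0$ does not depend on $c_2$. Choose $c_2=c_3/4$. Then $|G(z)|\le Cy^{-1/2}e^{-c_3y\Lambda_n/4}$.

By Cauchy's theorem, $\int_{-R}^RG$ equals the integral over the other three sides of the rectangle of depth one below $[-R,R]$. The last bound justifies the passage to the boundary and shows that this integral tends to zero. This contradicts (A.4).

Now let $w$ be supported in $[-R,R]$. Put $k=\lfloor\kappa\log_8n\rfloor$, $z=e^{-ix/(16R)}$ and

$$
W(x)=z^k\sum_{j=0}^{k-1}\binom{k+j-1}{j}(1-z)^j .
$$

The full series sums to $z^{-k}$, and $|1-z|\le1/16$ on $[-R,R]$. So $|W-1|\le\sum_{j\ge k}2^{k+j}16^{-j}\le2\cdot4^{-k}$ there. The frequencies lie in $[\Omega,2\Omega]$, with $\Omega=k/(16R)$. The absolute coefficients sum to at most $\sum_{j<k}2^{k+2j}\le8^k\le n^\kappa$. ∎

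*The base model.* Let $A$ and $B$ be independent, with $A$ having the density $p_A$ of Example 4. For part (a), let $p_B(\beta)\propto(\beta-b)^2\beta^{-6}$ on $[b,\infty)$. For part (b), let $p_B(\beta)\propto(\beta-b)^2(10b-\beta)^2$ on $[b,10b]$. Call this model 0, and let $q$ be its $\tau$-quantile. Then $N_0(q)=E\,w((q-A)/B)>0$, so $\theta_0>0$. Also,

$$
f_0(y|x)\ge c(1+|y|)^{-4}(1+|x|)^{-4}. \tag{A.5}
$$

*Bounded $\Lambda_n$.* Multiply $(A,B)$ by $1+c_1n^{-1/2}$. This multiplies $\theta_0$ by the same factor. Both $p_A$ and $p_B$ have finite information for scale, so the squared Hellinger distance is at most $Cc_1^2/n$. Hence $\mathcal R_n\ge cn^{-1/2}$.

*Unbounded $\Lambda_n$.* Since $\Lambda_n$ is nondecreasing, it tends to infinity. Take $W$, $\nu$ and $\Omega$ from Lemma 5, and put $T=\Omega/(4b)$.

Let $\zeta$ be the Fourier transform of a fixed smooth probability density on $[0,1]$, concentrated so close to zero that $\|\zeta-1\|_{L^2(w)}\le1/4$. Then

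$$
\zeta(x)W(x)=\int e^{-i\omega x}\nu_1(\omega)d\omega,\qquad\operatorname{Re}\int\zeta Ww\in[1/4,2].
$$

Here $\nu_1$ is smooth and supported in $[\Omega,n^\kappa+1]$, and each of its derivatives is $O(n^\kappa)$.

Let $\chi$ be a smooth probability density supported in $[1,2]$, and put $\psi(z)=\int\chi(t)e^{itz}dt$. Define

$$
\Xi(a,\beta)=\int\frac tT\,\chi(t/T)\,\nu_1(\beta t)\,e^{it(a-q)}dt .
$$

The amplitude vanishes near $t=0$, so $\int\Xi(a,\beta)da=0$. The substitution $\omega=\beta t$ gives

$$
\int\Xi(y-\beta x,\beta)d\beta=\psi(T(y-q))\,\zeta(x)W(x). \tag{A.6}
$$

For large $n$, $\Xi$ vanishes unless $\beta\in[2b,n^\kappa]$ in part (a), or $\beta\in[2b,9b]$ in part (b). On these sets $p_B\ge cn^{-4\kappa}$. Four integrations by parts in $t$, together with $T\le C\log n$, give

$$
|\Xi|+|\partial_a\Xi|\le CT^2n^{5\kappa}(1+|a-q|)^{-4}\le Cn^{10\kappa}p_A(a)p_B(\beta) \tag{A.7}
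$$

on the support of $\Xi$.

Let model 1 have coefficient density $p_Ap_B+a_n\operatorname{Re}\Xi$, where $a_n=c_1\sqrt{T/n}$. Since $a_nn^{10\kappa}\to0$, this is a probability density whose ratio to $p_Ap_B$ tends to one uniformly. So model 1 belongs to the class for large $n$.

By (A.5), (A.6) and the rapid decay of $\psi$ and $\zeta$,

$$
\chi^2(P_1,P_0)\le\frac{Ca_n^2}T\int(1+|x|)^4|\zeta W|^2w\,dx\le\frac{Cc_1^2}n .
$$

Cauchy–Schwarz then shows that $F_Y$ and $N$ differ between the models by $O(n^{-1/2})$, uniformly in $y$. Hence the $\tau$-quantile $q_1$ of model 1 is $q+O(n^{-1/2})$. By Lemma 1 and (A.6),

$$
N_1(q_1)=N_0(q)+O(n^{-1/2}),\qquad f_{Y,1}(q_1)=f_{Y,0}(q)+a_n\operatorname{Re}\int\zeta Ww+O(n^{-1/2}).
$$

Since $T\to\infty$ and $N_0(q)>0$, we obtain $|\theta_1-\theta_0|\ge ca_n\asymp\sqrt{\Lambda_n/n}$. Le Cam's method proves both lower bounds. By monotone convergence, $\Lambda_n$ is bounded exactly when (5) holds. ∎

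### A.7 Proof of Theorem 3

Fix $y$. Given the covariates, the mean squared error of $\mathbb E_n[g_i(Y_i)]$ about $\mathbb E_n[\lambda_f(X_i)]$ is at most $\mathcal Q(g)$. The latter average has variance $O(1/n)$. Its mean is $f_Y(y)$ in the first case, and $N(y)$ in the second, by integration by parts.

By Lemma 2, it suffices to find infeasible weights $g^\circ$ with $E\mathcal Q(g^\circ)\le C\epsilon_{n,s}^2$. We use the weights of Algorithm 1 for the true design:

$$
g_i^\circ(z)=g(z-y,X_i)\qquad\text{or}\qquad g_i^\circ(z)=S(X_i)1\{z\le y\}.
$$

Since $f\le M$, the permitted step functions approximate these weights in $L^2(f(\cdot|X_i))$, uniformly over $\mathcal F$.

By Lemma 4(a), the supremum of the second term in (4) has expectation at most $C/(nh)$. The first term is $(\mathbb E_n\phi_f)^2$, where

$$
\phi_f(x)=\int g(z-y,x)f(z|x)dz-f(y|x)\qquad\text{or}\qquad\phi_f(x)=S(x)F(y|x)+\partial_1F(y|x).
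$$

Lemma 4(b) applies to every $f\in\mathcal F$, combined with the true design. So $\sup_{\mathcal F}|E\phi_f|\le C\epsilon_{n,s}$ in the first case. In the second case $E\phi_f=0$.

The map $f\mapsto\phi_f$ is linear. Hence the supremum of $|(\mathbb E_n-E)\phi_f|$ over $\mathcal F$ is at most its supremum over $\mathcal F_0$. Moreover,

$$
|\phi_f(x)|\le\Phi(x)\|f\|_*,\qquad\Phi(x)=1+|S(x)|+\|g(\cdot,x)\|_1,
$$

and the same holds for differences. By Lemma 4(a), $E\Phi^2\le C$.

Assumption 4 therefore bounds the uniform entropy integral of $\{\phi_f:f\in\mathcal F_0\}$, relative to an envelope $C\Phi$, uniformly in $n$ and $y$. Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the $L^2$ norm of the empirical process supremum by a constant times this integral times the $L^2$ norm of the envelope. It yields

$$
E\sup_{\mathcal F_0}|(\mathbb E_n-E)\phi_f|^2\le C/n .
$$

Combining these bounds proves the theorem. ∎

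### A.8 Proof of Corollary 2

*Upper bound.* The responses are polynomials in $x_1$ with bounded derivatives and absolute slope at least $b$. So Assumption 2 holds with $s=\infty$ and some $L$.

Let $\mathcal F_0$ contain the models with constant $\gamma$. If $e=e_\gamma(y,x)$ solves $\mathbf p(x)'\gamma(e)=y$, then

$$
F=F_\xi(e),\qquad f=\frac{p_A(e)}{\mathbf p(x)'\dot\gamma(e)},\qquad\partial_1F=-\{\partial_1\mathbf p(x)'\gamma(e)\}f .
$$

All three are bounded. Suppose that $\gamma,\gamma^*\in\Gamma$ and their first derivatives agree within $\epsilon$ on $[-R,R]$, where $R=\epsilon^{-1/3}$.

- If $|e_\gamma|\le R$, then $|e_\gamma-e_{\gamma^*}|\le C\epsilon$, and the three functions differ by $O(\epsilon)$.
- If $|e_\gamma|>R$, both solutions lie in the same tail, beyond $R-C\epsilon$. The differences are then $O(R^{-3})=O(\epsilon)$.

On a unit interval, bounded Lipschitz functions have uniform $\epsilon$-entropy $O(1/\epsilon)$. Cover $\dot\gamma$ on each of the $O(R)$ unit intervals, and discretize $\gamma$ at their endpoints. This gives $\log\mathcal N(\epsilon,\mathcal F_0,\|\cdot\|_*)\le C\epsilon^{-4/3}$. Assumption 4 holds, and Theorem 3 applies.

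*Lower bound.* The marginal density of $X_1$ has bounded support and finite Fisher information. Use the two models of Theorem 2(b), with $(A,B)$ independent of all covariates. The likelihood ratio depends only on $(Y,X_1)$, so it remains to show that both models lie in $\mathcal P_{\rm mix}$.

Given $B=\beta$, the density of $A$ is $p_A(1+\eta_\beta)$. By (A.7), both $\eta_\beta$ and $\eta_\beta'$ tend to zero uniformly. Write $A=\gamma_0(\xi)$, where $\gamma_0$ is the increasing transport map from $p_A$ to this density. Comparing tail probabilities gives $1+|\gamma_0(e)|\asymp1+|e|$. Hence

$$
\dot\gamma_0(e)=\frac{p_A(e)}{p_A(\gamma_0(e))\{1+\eta_\beta(\gamma_0(e))\}}
$$

is bounded above and away from zero. Both densities have bounded logarithmic derivatives, so $\ddot\gamma_0$ is bounded too. The curve with intercept $\gamma_0$, coefficient $\beta$ on $x_1$, and zero elsewhere thus lies in $\Gamma$ for large $C_1$. ∎
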